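# A Data-Rate Theorem for Strongly Monotone Aggregative Games on Directed Graphs with Per-Agent Bit Budgets

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how fast the $N$ players of an aggregative game can approach its Nash equilibrium when each may transmit a limited number of bits per round. The graph is directed, strongly connected, fixed and known, and the transmission schedule is set in advance. Transmissions may be point-to-point, local broadcasts, or a mixture. For decisions in $\mathbb R^n$, the optimal error after $k$ rounds is $2^{-(C/n+o(1))k}$, where $C$ is the value of an explicit linear program built from the graph and the budgets. One method attains this exponent for all Lipschitz games that are strongly monotone, both jointly and for each player at a fixed aggregate, and that satisfy a differentiability condition at the equilibrium. No protocol, even a nonlinear or randomized one, exceeds it on more than a null set of a family of linear Cournot games. The main step is to show that $C$ is the exact capacity for computing a sum at every node, on every strongly connected digraph with per-agent budgets. For example, local broadcast of $b$ bits per round on a $\nu$-regular, $\nu$-connected digraph gives $C=b\frac{\nu}{\nu+1}\frac{N}{N-1}$. The results are asymptotic, and local computation is unrestricted.**

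***Index Terms*—aggregative games; Nash equilibrium seeking; directed communication networks; data-rate limits**

## I. Introduction

The players of an aggregative game interact only through the sum of their decisions, as in Cournot competition, demand response and congestion control. When no coordinator announces this sum, the players must recover it from local messages. The cost of doing so is the price of computing an equilibrium in a distributed way.

The work in [2] tracks the aggregate over undirected graphs with doubly stochastic weights, and [3] treats coupling constraints on time-varying graphs. For directed graphs, [4] uses a push-sum scheme. Arefizadeh and Nedić [1] instead make every agent a sink and route the decision increments of all players to each sink. Every agent then maintains and transmits $N$ estimates, and [1] closes by asking for more efficient ways to estimate the aggregate. We ask for the most efficient way. Since a real number can hold any amount of data, we count bits.

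Several studies consider Nash equilibrium seeking at finite bit rates. The work in [5] obtains exponential convergence on undirected graphs with any positive bandwidth, and bounds from above the bandwidth needed for a prescribed rate. Linear convergence with compressed messages is shown in [6], and [7] reduces the bit rate per transmission. These results give sufficient rates. We know of no exact counterpart, for games on networks, of the data-rate theorem of feedback control [8]. For convex optimization, the study of lower bounds on the number of bits goes back to [9].

The obstacle is already present when the agents only wish to add their inputs. The standard converse results for network computation are cut-set bounds [10], [11]. Zhou and Sun [12] consider the computation of a sum at all nodes under per-link capacities. They bound its rate from above by a cut-set argument and from below by packing reduce and broadcast trees, and they leave the improvement of either bound open. The recent papers [13], [14] study when tree-based or reduce-then-broadcast schedules are optimal in models of wired collective communication.

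In this paper each agent has a transmission budget, and arbitrary coding is allowed. We prove the following for every strongly connected digraph.

1. The capacity for computing a sum at all agents is the value $C$ of the linear program (2) below. Above $C$, the probability of success on uniform inputs is exponentially small (Lemma 1 and Theorem 2). This covers point-to-point links and local broadcast.
2. Under the monotonicity and regularity conditions of Assumptions 1 and 2, the best convergence exponent that can be guaranteed for Nash equilibrium seeking is exactly $C/n$ (Theorems 1 and 3). It does not depend on the condition number of the game.

The central idea is in the converse. We split the bits on each channel into two parts. The first is their entropy given the sum and all earlier messages in the network. The second is what remains. The first part costs each agent exactly as much as collecting the sum along trees would. The second part turns out to satisfy every cut condition for distributing the sum afterwards. Hence no code can save bits by making them serve both purposes.

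The method combines familiar tools: reduction along trees as in [12], coded multicast [15]–[17], the replacement functions of aggregative game theory [18], zooming quantization [19], and transmission of residues [20]. We add a locally verified lookup table, which removes the loss of a constant factor even when the equilibrium lies degenerately on the boundary of the strategy sets. The converse conditions on the success event, a device taken from [21].

*Organization of the paper:* Section II describes the game, the network and the linear program. Section III presents the method and its rate. Section IV proves optimality and evaluates $C$ in special cases. Section V concludes.

## II. Formulations and Notations

Norms are Euclidean and logarithms are in base 2. For a vector $y$ and a set $I$ of its indices, $y(I)=\sum_{e\in I}y_e$.

The set of players is $\mathcal N=\{1,\dots,N\}$, with $N\ge2$. Player $i$ selects $x_i\in K_i\subset\mathbb R^n$ to minimize $f_i(x_i,\bar x)$, where $\bar x=\sum_jx_j$. The pair $(K_i,f_i)$ is private. Let $K=\prod_iK_i$ and

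$$F_i(x_i,u)=\nabla_{x_i}f_i(x_i,u)+\nabla_uf_i(x_i,u),\qquad \phi(x)=\big(F_i(x_i,\bar x)\big)_{i\in\mathcal N}.\tag{1}$$

**Assumption 1.** *Each $K_i$ is nonempty, closed and convex, and lies in the ball of radius $D$ about the origin. Each $f_i$ is continuously differentiable on an open set containing $K_i\times\mathbb R^n$. For some $0<\mu\le L$:*

*(i) $\phi$ is $\mu$-strongly monotone on $K$;*

*(ii) $F_i(\cdot,u)$ is $\mu$-strongly monotone on $K_i$ for all $i$ and $u$;*

*(iii) $F_i$ is $L$-Lipschitz in each of its two arguments on $K_i\times\mathbb R^n$.*

The game then has a unique Nash equilibrium $x^*$, which is the solution of the variational inequality $VI(K,\phi)$ [23]. We write $u^*=\sum_ix_i^*$.

**Assumption 2.** *Each $F_i$ is differentiable at $(x_i^*,u^*)$, and each projection $\Pi_{K_i}$ has one-sided directional derivatives at every point.*

The condition on projections holds for polyhedra, balls, and all other closed convex semialgebraic sets. Strict complementarity is not required.

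**Assumption 3.** *The directed graph $G=(\mathcal N,E)$ is fixed and strongly connected.*

Agent $i$ owns a finite set $\mathcal E_i$ of *channels*. A channel $e\in\mathcal E_i$ delivers the same bits, without error, to all members of a nonempty set $A(e)$ of out-neighbors of $i$. Every out-neighbor belongs to at least one such set. In the *point-to-point* model there is one channel for each out-neighbor. In the *local broadcast* model there is a single channel, heard by all out-neighbors. For $U\subseteq\mathcal N$, let $\delta(U)$ be the set of channels $e$ whose owner is outside $U$ and for which $A(e)\cap U\ne\emptyset$.

A *protocol* runs in rounds and fixes in advance how many bits each channel carries in each round. Thus silence carries no information. The bits that an agent sends are arbitrary measurable functions of its private data and of the bits it heard in earlier rounds. At the end of round $k$, agent $i$ outputs a decision $x_i^k$ computed from its data and all the bits it has heard. A randomized protocol may also use shared or private randomness that is independent of the game.

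Agent $i$ has a positive integer budget $b_i$. Our method sends at most $b_i$ bits from agent $i$ in every round. The converse needs only the weaker *average constraint* that agent $i$ sends at most $(1+o(1))b_ik$ bits in the first $k$ rounds. The graph, the channels, the budgets and the constants $n,\mu,L,D$ are public.

Define $C=C(b)$ by the following linear program, in which $\rho$ is indexed by agents and $y$ by channels:

$$\begin{aligned}
C=\max\ \ &R\\
\text{s.t.}\ \ &\rho\ge0,\quad y\ge0,\quad \rho(\mathcal N)=R,\\
&(R-\rho_i)+y(\mathcal E_i)\le b_i&&\forall i\in\mathcal N,\\
&\rho(U)+y(\delta(U))\ge R&&\forall\,\emptyset\ne U\subseteq\mathcal N.
\end{aligned}\tag{2}$$

Here $\rho_j$ is the rate at which digits of the sum are formed at agent $j$. Agent $i$ spends $R-\rho_i$ on contributing to the digits formed elsewhere, and $y(\mathcal E_i)$ on distributing finished digits.

Summing the budget constraints gives $(N-1)R\le b(\mathcal N)$, so $C$ is finite. Strong connectivity gives $C>0$. As a function of real budgets, $C(b)$ is nondecreasing and positively homogeneous. The last family of constraints can be checked by minimum cut computations, so $C$ is computable in polynomial time.

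## III. Proposed Method and Its Convergence

We first construct a summation routine. It relies on the multicast theorem [15], [16], in the following form. Consider a finite acyclic network in which each arc carries one symbol of a finite field, with one source and fewer receivers than field elements. If there are $h$ arc-disjoint paths from the source to each receiver, then a linear code delivers the same $h$ source symbols to all receivers.

**Lemma 1.** *Let Assumption 3 hold. There is a periodic schedule, in which agent $i$ sends at most $b_i$ bits per round, with the following property. If every agent holds an integer in $[0,2^\ell)$, $\ell\ge1$, then all agents can learn the sum of these integers in $\ell/C+O(\sqrt\ell)$ rounds. The implied constant depends only on the network and the budgets.*

*Proof.* Take a rational optimal solution $(C,\rho,y)$ of (2), and a positive integer $P$ such that $P\rho$ and $Py$ are integral. Fix $w$ with $2^w>N$. A *symbol* is a string of $w$ bits, viewed when needed as an element of the field of order $2^w$. A *frame* consists of $Pw$ rounds. For each $j$, fix a spanning tree $\mathcal T_j$ of $G$ directed toward $j$.

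In every frame, agent $i$ reserves $Py_e$ symbols on each $e\in\mathcal E_i$ for distribution. For each $j\ne i$, it also reserves $P\rho_j$ symbols on a channel heard by its parent in $\mathcal T_j$. The total is $P(C-\rho_i+y(\mathcal E_i))\le Pb_i$ symbols, which fits in the frame. For an integer $B\geq 1$, call $B+N$ consecutive frames a *slot*.

*Distribution.* We claim that if each agent $j$ holds $BP\rho_j$ symbols, then all agents can learn all $BPC$ symbols in one slot.

Form an auxiliary network whose nodes are a source, the agents and the channels. Put $P\rho_j$ arcs from the source to agent $j$, and $Py_e$ arcs from the owner of $e$ to node $e$. Put an unlimited number of arcs from node $e$ to each member of $A(e)$. Consider a finite cut separating the source from agent $i$, and let $U$ be the set of agents on the side of $i$. This cut has at least $P\rho(U)+Py(\delta(U))\ge PC$ arcs. Hence there are $PC$ arc-disjoint simple paths from the source to $i$, each using at most $N-1$ channels.

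Now expand the network over the frames of the slot. Use one copy of each channel per frame, unlimited memory arcs between consecutive copies of an agent, and $BP\rho_j$ arcs from the source to the first copy of $j$. The expanded network is acyclic. Take $B$ copies of each path, the $p$-th of which makes its $h$-th channel use in frame $p+h-1$. This gives $BPC$ arc-disjoint paths to the last copy of $i$.

The multicast theorem now provides a code. Any operation that it performs at a channel node can be performed by the listeners, who hear all the symbols entering that node. The source has exactly $BPC$ outgoing arcs, so the symbols on these arcs are a bijective image of the source message. They can therefore be taken to be the symbols held by the agents. This proves the claim.

*Collection.* All agents cut their binary expansions, at the same positions, into $\beta$ batches. A batch contains one piece of $w(BP\rho_j-1)$ digits for each $j$ with $\rho_j>0$. It thus has at least $w(BPC-N)$ digits. A sum of up to $N$ pieces of type $j$ fits in $BP\rho_j$ symbols.

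In slot $p+N-1-h$, an agent at depth $h\ge1$ in $\mathcal T_j$ sends its parent the sum, over its subtree, of the type-$j$ pieces of batch $p$. Its children sent their sums in the preceding slot. After slot $p+N-2$, agent $j$ knows the total of these pieces. The totals are distributed in slot $p+N-1$. The totals of all pieces determine the required sum.

Take $B=\lceil\sqrt\ell\rceil+N$ and $\beta=\lceil\ell/(w(BPC-N))\rceil$. The number of rounds is

$$(\beta+N-1)(B+N)Pw=\ell/C+O(\sqrt\ell).$$

Waiting for the start of a frame adds $O(1)$ rounds. ∎

Next we reduce the game to an equation for the aggregate. Let $X_i(u)$ be the unique solution of $VI(K_i,F_i(\cdot,u))$, which agent $i$ can compute alone. Define

$$\Psi(u)=u-\sum_iX_i(u),\qquad \kappa=1+NL/\mu.$$

Then $X_i(u^*)=x_i^*$ and $\Psi(u^*)=0$.

**Lemma 2.** *Let Assumptions 1 and 2 hold.*

*(a) Each $X_i$ is $(L/\mu)$-Lipschitz, and $\Psi$ is $\kappa$-Lipschitz.*

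*(b) $\|u-u^*\|\le\kappa\|\Psi(u)\|$ for all $u$.*

*(c) As $r\downarrow0$, the maps $d\mapsto(X_i(u^*+rd)-x_i^*)/r$ converge, uniformly on bounded sets, to $(L/\mu)$-Lipschitz maps $Y_i$.*

*(d) The map $\Lambda(d)=d-\sum_iY_i(d)$ satisfies $\|d-d'\|\le\kappa\|\Lambda(d)-\Lambda(d')\|$ for all $d,d'$.*

*Proof.* Write $x_i=X_i(u)$ and $x_i'=X_i(u')$. Adding the two variational inequalities gives

$$\big(F_i(x_i,u)-F_i(x_i',u')\big)^T(x_i-x_i')\le0.\tag{3}$$

Together with Assumption 1(ii) and (iii), this gives $\mu\|x_i-x_i'\|\le L\|u-u'\|$, which proves (a).

For (b), take $u'=u^*$. We have $\|F_i(x_i,\bar x)-F_i(x_i,u)\|\le L\|\Psi(u)\|$. Hence (3) and Assumption 1(i) yield

$$\mu\|x-x^*\|^2\le(\phi(x)-\phi(x^*))^T(x-x^*)\le\sqrt N L\|\Psi(u)\|\,\|x-x^*\|.$$

The claim follows from $\|u-u^*\|\le\|\Psi(u)\|+\sqrt N\|x-x^*\|$.

For (c), let $J_i$ and $J_i'$ be the Jacobians of $F_i$ in its first and second arguments at $(x_i^*,u^*)$. Put $\alpha=\mu/L^2$ and $z=x_i^*-\alpha F_i(x_i^*,u^*)$, so that $\Pi_{K_i}[z]=x_i^*$. Fix $d$. By (a), the quotients $\xi_r=(X_i(u^*+rd)-x_i^*)/r$ are bounded. The fixed-point form of the variational inequality reads

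$$x_i^*+r\xi_r=\Pi_{K_i}\big[z+r(\xi_r-\alpha J_i\xi_r-\alpha J_i'd)+o(r)\big].$$

Since the projection is nonexpansive, every limit point $\xi$ of $\xi_r$ satisfies

$$\xi=\Pi_{K_i}'(z;\ \xi-\alpha J_i\xi-\alpha J_i'd).$$

The directional derivative $\Pi'_{K_i}(z;\cdot)$ is also nonexpansive.

Let $v$ be the difference of two limit points. Each $\xi_r$ is a feasible direction of $K_i$ at $x_i^*$. Differentiating Assumption 1(ii) and (iii) along pairs of feasible directions and passing to the limit gives $v^TJ_iv\ge\mu\|v\|^2$ and $\|J_iv\|\le L\|v\|$. Thus

$$\|v\|^2\le\|v-\alpha J_iv\|^2\le(1-\mu^2/L^2)\|v\|^2,$$

so $v=0$ and $\xi_r$ converges. The rescaled maps have the common Lipschitz constant $L/\mu$, so the convergence is uniform on bounded sets.

For (d), take $u=u^*+rd$ and $u'=u^*+rd'$. All the points involved are within $O(r)$ of the equilibrium, so

$$F_i(x_i,\bar x)=F_i(x_i,u)-J_i'\Psi(u)+o(r),$$

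and likewise for $u'$. Also $\|J_i'\|\le L$. By (3) and Assumption 1(i),

$$\mu\|x-x'\|\le\sqrt NL\|\Psi(u)-\Psi(u')\|+o(r).$$

Hence $\|u-u'\|\le\kappa\|\Psi(u)-\Psi(u')\|+o(r)$. Divide by $r$ and let $r\downarrow0$. ∎

**Lemma 3.** *Let Assumptions 1 and 3 hold. Suppose that all agents know $u$ and numbers $s\ge2h>0$, with $\|\Psi(u)\|\le s$. Then they can compute a common vector within distance $h$ of $\Psi(u)$ in*

$$\frac nC\log\frac sh+O\Big(\sqrt{\log(s/h)}\Big)$$

*rounds.*

*Proof.* Put $h'=h/(N\sqrt n)$, and let $z_i\in\mathbb Z^n$ be a nearest integer vector to $X_i(u)/h'$. Then $u-h'\sum_iz_i$ is within $h/2$ of $\Psi(u)$. Each coordinate of $\sum_iz_i$ therefore lies in a known interval of length $N\sqrt n(2s/h+1)$. It is determined by its residue modulo a power of two that exceeds this length.

Each agent concatenates the $n$ residues of $z_i$, separated by $w$ zeros to absorb carries. The result is an integer with $n\log(s/h)+O(1)$ digits, and Lemma 1 applies. ∎

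We call this operation a *query at $u$ with parameters $(s,h)$*.

**The method.** Put $\Gamma=23\kappa^3$ and $q_0=\lceil\log\Gamma\rceil+1$. For each integer $q\ge q_0$, fix a finite subset $\mathcal D_q$ of the unit ball that comes within $2^{-q}$ of every point of that ball.

At step $t=1,2,\dots$, the agents share a point $u_t$ and a radius $r_t$, starting from $u_1=0$ and $r_1=ND$. Until step $t$ is complete, agent $i$ outputs $X_i(u_t)$. The agents also keep a table, initially empty. An entry consists of a common direction $d$ and a private vector $v_i$ for each agent. Write

$$v_i(t,d)=\frac{X_i(u_t+r_td)-X_i(u_t)}{r_t}.$$

Step $t$ uses a level $q=q_t$, specified below, and $\eta=2^{-q}$.

1. *Measure.* Query at $u_t$ with parameters $(\kappa r_t,\eta r_t)$. Divide the answer by $r_t$ and round it to a nearest point $g$ of the grid $(\eta/\sqrt n)\mathbb Z^n$.
2. *Test.* If the table has an entry $(d,v_1,\dots,v_N)$ under the key $(q,g)$, then each agent checks whether $\|v_i(t,d)-v_i\|\le16\kappa^2\eta/N$. The agents add their one-bit verdicts using Lemma 1. If all checks pass, they keep $d$ and skip the search.
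3. *Search.* If there is no entry, or some check fails, query at $u_t+r_td$ with parameters $(2\kappa r_t,\eta r_t)$ for every $d\in\mathcal D_q$. Select a $d$ whose answer has the least norm. Store $d$ and $v_i=v_i(t,d)$ under the key $(q,g)$, replacing any older entry.
4. *Update.* Set $u_{t+1}=u_t+r_td$ and $r_{t+1}=\Gamma\eta\,r_t$.

Ties are broken by a fixed common rule. By Lemma 3, a search at level $q$ takes at most a known number $T_q\ge1$ of rounds, independent of $t$. Let $n_q(t)$ be the number of searches at level $q$ before step $t$. The level $q_t$ is the largest $q>q_0$ such that

$$(n_q(t)+1)\,T_q\le2^{-q}\sqrt t,\tag{4}$$

and $q_t=q_0$ if there is none. In particular, $q_t=O(\log(t+1))$ and $r_{t+1}\le r_t/2$. All branching depends on common information, so the method runs on the fixed schedule of Lemma 1.

**Lemma 4.** *Let Assumptions 1–3 hold. Then $\|u_t-u^*\|\le r_t$ for all $t$.*

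*Proof.* The claim holds for $t=1$. We prove it by induction, together with the claim that every entry stored under a key $(q,g)$ satisfies

$$\Big\|g+d-\sum_iv_i\Big\|\le(\kappa+4)2^{-q}.\tag{5}$$

Suppose both claims hold at the start of step $t$. By Lemma 2(a), all queries in this step have valid parameters. Moreover,

$$\Big\|g-\frac{\Psi(u_t)}{r_t}\Big\|\le2\eta,\qquad \frac{\Psi(u_t+r_td)}{r_t}=\frac{\Psi(u_t)}{r_t}+d-\sum_iv_i(t,d).\tag{6}$$

Suppose a search takes place. Some point $u_t+r_td$ with $d\in\mathcal D_q$ is within $\eta r_t$ of $u^*$, and its answer has norm at most $(\kappa+1)\eta r_t$. The selected direction therefore gives $\|\Psi(u_{t+1})\|\le(\kappa+2)\eta r_t$. By (6), the new entry satisfies (5).

Suppose instead that the test passes. Then (5) and (6) give

$$\|\Psi(u_{t+1})\|\le(2+\kappa+4+16\kappa^2)\eta r_t.$$

In both cases $\|\Psi(u_{t+1})\|\le23\kappa^2\eta r_t$, and Lemma 2(b) gives $\|u_{t+1}-u^*\|\le r_{t+1}$. ∎

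**Lemma 5.** *Let Assumptions 1–3 hold. At each level $q$, only finitely many searches take place.*

*Proof.* Fix $q$ and put $\eta=2^{-q}$. By (6), $\|g\|\le\kappa+2$, so only finitely many keys occur at this level. By Lemma 2(c) and $r_t\to0$, there is a $t_0$ such that

$$\Big\|\frac{X_i(u^*+r_tz)-x_i^*}{r_t}-Y_i(z)\Big\|\le\frac\eta N\qquad\forall i,\ \ \forall t\ge t_0,\ \ \forall\,\|z\|\le2.\tag{7}$$

Suppose that an entry is written under $(q,g)$ at a step $s\ge t_0$ and tested at a step $t>s$. Put $z_s=(u_s-u^*)/r_s$ and $z_t=(u_t-u^*)/r_t$. Both lie in the unit ball. By (6) and (7), $\Lambda(z_s)$ and $\Lambda(z_t)$ are each within $3\eta$ of $g$. Lemma 2(d) gives $\|z_s-z_t\|\le6\kappa\eta$.

By (7), $v_i(t,d)$ is within $2\eta/N$ of $Y_i(z_t+d)-Y_i(z_t)$, and the same holds for $s$. Since $L/\mu\le\kappa/N$,

$$\|v_i(t,d)-v_i(s,d)\|\le\frac{2\kappa}N\cdot6\kappa\eta+\frac{4\eta}N\le\frac{16\kappa^2\eta}N.$$

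Thus the test passes. Each key causes at most one search from step $t_0$ onward. ∎

**Theorem 1.** *Let Assumptions 1–3 hold. The proposed method sends at most $b_i$ bits per round from each agent $i$, produces decisions $x^k\in K$, and satisfies*

$$\liminf_{k\to\infty}\frac1k\log\frac1{\|x^k-x^*\|}\ge\frac Cn.$$

*Proof.* By Lemma 5, every fixed $q>q_0$ satisfies (4) for all large $t$. Hence $q_t\to\infty$.

Apply (4) to the last search at a level $q>q_0$ among the first $t$ steps. It shows that the searches at this level have used at most $2^{-q}\sqrt t$ rounds. The searches at level $q_0$ are finite in number. All searches in the first $t$ steps thus use $O(\sqrt t)$ rounds.

Let $Q_t=q_1+\dots+q_t$. By Lemmas 1 and 3, step $t$ ends by round

$$\frac nCQ_t+O\Big(\sum_{s\le t}\sqrt{q_s}\Big)+O(\sqrt t)=\Big(\frac nC+o(1)\Big)Q_t.$$

Since $Q_t\ge t$ and $q_t=O(\log t)$, we have $Q_{t-1}/Q_t\to1$. Since also $Q_t/t\to\infty$,

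$$\log(r_1/r_t)=Q_{t-1}-(t-1)\log\Gamma=(1-o(1))Q_t.$$

During step $t$, the error is at most $\sqrt N(L/\mu)r_t$ by Lemmas 2(a) and 4. The result follows. ∎

## IV. Optimality of the Method

We first show that the rate in Lemma 1 cannot be improved. Below, $H$ denotes Shannon entropy and $I$ denotes mutual information.

**Theorem 2.** *Let Assumption 3 hold, and put $c=(N+2)(1+\max_i|\mathcal E_i|)$. Let $\mathbb A$ be a finite abelian group and $\ell=\log|\mathbb A|$. Suppose that agent $i$ holds $W_i\in\mathbb A$. Consider a deterministic protocol, with finitely many rounds, in which each agent $i$ sends at most $kb_i$ bits in total, where $k\ge0$ is real. Then the fraction of inputs in $\mathbb A^N$ on which all agents output $S=\sum_iW_i$ is at most*

$$2^{-(\ell/C-k)/c}.$$

*Proof.* Assume that the fraction is positive and write it as $2^{-\Delta}$. Let $W=(W_1,\dots,W_N)$ be uniformly distributed on the set of inputs on which all agents succeed. Then

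$$H(W)=N\ell-\Delta,\qquad H(W|S)\le(N-1)\ell,\qquad H(S)\ge\ell-\Delta.\tag{8}$$

List the messages $M_1,\dots,M_T$ by round, in any fixed order within each round. Write $M^t=(M_1,\dots,M_t)$ and $M=M^T$. A message $M_t$ sent by agent $i$ is a function of $(W_i,M^{t-1})$. Let $m_e$ be the total number of bits on channel $e$, and define

$$a_e=\sum_{t:\,M_t\text{ is sent on }e}H(M_t\,|\,M^{t-1},S),\qquad y_e=m_e-a_e,\qquad\rho_i=\ell-a(\mathcal E_i).\tag{9}$$

The entropy of a message is at most its length, so $y\ge0$. We show that $(\rho,y)$ is nearly feasible for (2).

*Step 1: $\rho\ge0$.* If agent $i$ sends $M_t$, then

$$H(M_t|M^{t-1},S)\le H(M_t|M^{t-1})=I(W_i;M_t|M^{t-1}).$$

Summing over these messages and using the chain rule gives $a(\mathcal E_i)\le I(W_i;M)\le\ell$.

*Step 2: the total $R=\rho(\mathcal N)$ satisfies*

$$\ell\le R\le\ell+(N+1)\Delta.\tag{10}$$

By the chain rule, $R=N\ell-H(M|S)$. Since $M$ is a function of $W$, the left inequality follows from (8).

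For the right inequality, let $W_{-i}$ be the inputs of the agents other than $i$. We use the standard fact [22] that

$$I(W_i;W_{-i}|M)\le I(W_i;W_{-i}).$$

To see it, suppose that $M_t$ is a function of $(W_i,M^{t-1})$. Then

$$I(W_i;W_{-i}|M^{t-1})=I(W_i,M_t;W_{-i}|M^{t-1})\ge I(W_i;W_{-i}|M^t).$$

Otherwise $M_t$ is a function of $(W_{-i},M^{t-1})$, and the symmetric argument applies.

An agent other than $i$ outputs $S$. Hence $(W_{-i},M)$ determines $S$, and therefore $W_i$. It follows that

$$H(W_i|M)=I(W_i;W_{-i}|M)\le I(W_i;W_{-i})\le N\ell-H(W)=\Delta.$$

Consequently,

$$H(M|S)\ge H(M)-\ell=H(W)-H(W|M)-\ell\ge(N-1)\ell-(N+1)\Delta,$$

which proves (10).

*Step 3: every nonempty $U\subseteq\mathcal N$ satisfies*

$$\rho(U)+y(\delta(U))\ge\ell-\Delta.\tag{11}$$

Let $Z$ consist of the inputs of the agents in $U$ and all messages on the channels in $\delta(U)$. By induction on the rounds, $Z$ determines everything that the agents in $U$ send and hear. In particular it determines $S$.

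Let $M_U$ be the list of messages sent on $\delta(U)$ or on a channel owned by a member of $U$. These two sets of channels are disjoint. Expand $H(M_U|S)$ by the chain rule. Each term is at least the corresponding term in (9), which conditions on more messages. Therefore

$$\begin{aligned}
a(\delta(U))+\sum_{i\in U}a(\mathcal E_i)&\le H(M_U|S)\le H(Z|S)=H(Z)-H(S)\\
&\le|U|\ell+m(\delta(U))-(\ell-\Delta).
\end{aligned}$$

Substituting $\sum_{i\in U}a(\mathcal E_i)=|U|\ell-\rho(U)$ gives (11).

*Step 4: comparison with (2).* Put $\sigma=R-\ell+\Delta$, so that $0\le\sigma\le(N+2)\Delta$. Let $y_e'=y_e+\sigma$ for every channel. Each nonempty proper subset $U$ has $\delta(U)\neq\emptyset$, so (11) gives $\rho(U)+y'(\delta(U))\ge R$. For $U=\mathcal N$ this holds by the definition of $R$.

By (9), $\ell-\rho_i+y(\mathcal E_i)=m(\mathcal E_i)\le kb_i$. Using (10) and $b_i\ge1$, we obtain

$$R-\rho_i+y'(\mathcal E_i)\le kb_i+c\Delta\le(k+c\Delta)b_i.$$

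Thus $(R,\rho,y')$ is feasible for (2) with budgets $(k+c\Delta)b$. By homogeneity, $\ell\le R\le(k+c\Delta)C$. Hence $\Delta\ge(\ell/C-k)/c$. ∎

We transfer this bound to the Cournot games

$$K_i=[0,2]^n,\qquad f_i(x_i,\bar x)=x_i^T\big(\bar x-(N+1)\mathbf 1-\theta_i\big),\qquad\theta_i\in[0,1]^n,\tag{12}$$

in which only $\theta_i$ is private. Here $F_i(x_i,u)=x_i+u-(N+1)\mathbf 1-\theta_i$. Assumptions 1 and 2 hold with $\mu=L=1$ and $D=2\sqrt n$. With $\bar\theta=\sum_j\theta_j$, the equilibrium is

$$x_i^*=\mathbf 1+\theta_i-\frac{\bar\theta}{N+1}.\tag{13}$$

Indeed, this point lies in $K$ and makes $\phi$ vanish.

**Theorem 3.** *Let Assumption 3 hold. Consider any protocol, possibly randomized, that satisfies the average constraint. For Lebesgue-almost every $\theta\in[0,1]^{nN}$, its outputs on the game (12) satisfy, with probability one,*

$$\limsup_{k\to\infty}\frac1k\log\frac1{\|x^k-x^*\|}\le\frac Cn.$$

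*In particular, $C/n$ is the largest exponent that a protocol can guarantee for all games satisfying Assumptions 1 and 2 with given constants $\mu\le1\le L$ and $D\ge2\sqrt n$.*

*Proof.* Let $\theta$ be uniformly distributed, and fix $\gamma>C/n$. For large $k$, put $Q=\lfloor2^{\gamma k}/(3(N+1))\rfloor$. Write $\theta_i=(W_i+\zeta_i)/Q$, where $W_i$ is uniform on $\{0,\dots,Q-1\}^n$, $\zeta_i$ is uniform on $[0,1)^n$, and all these variables are independent.

Condition on all the $\zeta_i$ and on the randomness of the protocol, and reveal them to every agent. The first $k$ rounds then form a deterministic protocol with uniform inputs $W_i\in(\mathbb Z/Q\mathbb Z)^n$.

Suppose that $\|x^k-x^*\|\le2^{-\gamma k}$. By (13), the vector

$$Q(N+1)(\mathbf 1+\theta_i-x_i^k)-\sum_j\zeta_j$$

is within $1/3$ of the integer vector $\sum_jW_j$ in every coordinate. Each agent $i$ can compute this vector, round it, and so obtain $\sum_jW_j$ modulo $Q$.

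Apply Theorem 2 with $\ell=n\log Q=n\gamma k-O(1)$ and with total budgets $(1+o(1))kb_i$. The bound does not depend on the conditioning, so

$$\Pr\big(\|x^k-x^*\|\le2^{-\gamma k}\big)\le2^{-(n\gamma/C-1-o(1))k/c}.$$

The right side is summable in $k$. By the Borel–Cantelli lemma, almost surely the event occurs for only finitely many $k$. Let $\gamma$ decrease to $C/n$ along a sequence and apply Fubini's theorem. The last assertion follows by combining this bound with Theorem 1. ∎

The program (2) takes a simple form in the two standard models. Let $\nu$ be the vertex connectivity of $G$. This is the least number of agents whose removal destroys strong connectivity, with $\nu=N-1$ for the complete digraph.

**Corollary 1.** *Let Assumption 3 hold.*

*(a) In the local broadcast model with equal budgets $b_i=b$,*

$$b\,\frac{\nu}{\nu+1}\,\frac N{N-1}\le C\le b.$$

*The left inequality is an equality if every agent has exactly $\nu$ out-neighbors.*

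*(b) In the point-to-point model with arbitrary budgets,*

$$C=\max\Big\{\sum_{\mathcal T}\lambda_{\mathcal T}\ :\ \lambda\ge0,\ \ \sum_{\mathcal T}\lambda_{\mathcal T}\deg_{\mathcal T}(i)\le b_i\ \ \forall i\Big\}.$$

*Here $\mathcal T$ ranges over the spanning trees of $G$ directed away from some root, and $\deg_{\mathcal T}$ is in-degree plus out-degree.*

*Proof.* (a) Identify each agent with its channel. The cut $U=\mathcal N\setminus\{i\}$ gives $y_i\ge\rho_i$, so the budget constraint gives $R\le b$.

For the lower bound, take $\rho_i=R/N$ and $y_i=R(N-1)/(N\nu)$. If $\delta(U)=\mathcal N\setminus U$, the cut constraint holds because $y_i\ge\rho_i$. Otherwise, removing $\delta(U)$ cuts off $U$ from some remaining agent. Then $|\delta(U)|\ge\nu$, and $y(\delta(U))\ge R-R/N\geq R-\rho(U)$. The budget constraint reads $R\frac{N-1}N(1+\frac1\nu)\le b$, which gives the bound.

Now suppose that all out-degrees equal $\nu$. Summing the cut constraints over singletons gives $\nu\sum_iy_i\ge(N-1)R$. Summing the budget constraints gives $(N-1)R+\sum_iy_i\le Nb$. Together these give the matching upper bound.

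(b) Given $\lambda$, let $\rho_i$ be the weight of the trees rooted at $i$, and let $y_e$ be the weight of the trees containing $e$. This is feasible for (2) with $R=\sum_{\mathcal T}\lambda_{\mathcal T}$.

Conversely, take an optimal solution of (2) with $P\rho$ and $Py$ integral. Use $Py_e$ copies of each edge, and add a source with $P\rho_i$ arcs to each agent $i$. Every nonempty set of agents is entered by at least $PC$ arcs. Edmonds' branching theorem [24] states that this condition yields $PC$ arc-disjoint spanning trees directed away from the source. The source has exactly $PC$ arcs, so each tree uses exactly one. Delete the source and give each tree weight $1/P$. The weighted in-degree of $i$ is $C-\rho_i$, and its weighted out-degree is at most $y(\mathcal E_i)$. ∎

With local broadcast and equal budgets, the optimal exponent thus lies between $b/(2n)$ and $b/n$ on every strongly connected digraph, whatever its size or diameter. Some exact values for equal budgets and $N\ge3$ are listed below.

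| Graph | Model | Optimal exponent $C/n$ |
|---|---|---|
| Directed cycle | either | $\frac bn\cdot\frac{N}{2(N-1)}$ |
| Bidirectional cycle | local broadcast | $\frac bn\cdot\frac{2N}{3(N-1)}$ |
| Hypercube of dimension $\nu$ | local broadcast | $\frac bn\cdot\frac{\nu}{\nu+1}\cdot\frac N{N-1}$ |
| Complete digraph | local broadcast | $\frac bn$ |
| Bidirectional star | point-to-point | $\frac bn\cdot\frac1{N-1}$ |

On the directed cycle, agent budgets and link capacities coincide. For unit binary links, [12] places the summation rate between $N/(2N-2)$ and $1$. Theorem 2 shows that the lower value is exact.

**Remark.** *The algorithm of [1] routes the whole aggregate to each of $N$ sinks. The optimal method also uses sinks, but sink $j$ collects only the share $\rho_j/C$ of the digits and then distributes them. The gain comes at a price. The algorithm of [1] uses local weights and projected gradient steps, and needs only strict monotonicity. Our method needs Assumptions 1 and 2, knowledge of the network, and exact solutions of local problems. Its searches can also make the transient very long, and the $o(1)$ term in its exponent depends on the game.*

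## V. Conclusions and Future Work

We have found the exact capacity for computing a sum at all nodes of a fixed, strongly connected digraph with per-agent bit budgets and a predetermined schedule. It is the value of the linear program (2). Under Assumptions 1 and 2, this value divided by the decision dimension is the optimal exponent of distributed Nash equilibrium seeking. In this model, it answers the question raised in [1] of how efficiently the aggregate can be estimated on a directed graph.

Our proof uses the fact that an agent pays the same for a bit on each of its channels, and it does not determine the capacity under separate per-link limits. Other directions for future work are time-varying or noisy networks, games without Assumption 1(ii), and methods that approach the optimal exponent with a short transient and little local computation.
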